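# A Reflection Proof of the $\tilde O(H\sqrt T)$ Regret Bound for Sparsifying Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits stochastic linear bandits in which each action has at most $H$ nonzero entries. Wang, Chi, Liu, Ye and Chiasserini established $\tilde O(H\sqrt T)$ regret after a finite support-recovery cost, in its most general form for a Feel-Good Thompson Sampling algorithm on compact action sets. We give a short, self-contained proof for the same algorithm under the same hypotheses. The key step is to reflect the posterior about the true parameter. The noise cancels, the optimism bonus has the right sign by convexity, and the normalizing constant has a deterministic lower bound. No decoupling coefficient, log-partition recursion or small-ball estimate is needed, and the dependence on the confidence level improves from $1/\delta$ to $\log(1/\delta)$. We also give short proofs of the accompanying bounds for Euclidean balls and smooth convex sets, and of the minimax lower bound with a larger constant.

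## 1 Introduction

Stochastic linear bandits are a basic model of sequential decision-making, in which the mean reward is an unknown linear function of the action [2, 3]. Wang et al. [1] study a version where the learner may use only $H$ of the $d$ coordinates in each round. Their algorithms first identify a support and then learn on it. Their most general upper bound, [1, Theorem 3], gives $\tilde O(H\sqrt T)$ regret plus a warm-up cost on compact action sets. We refer to it as the main theorem.

**Phased Exploration for Linear Bandits.** Rusmevichientong and Tsitsiklis [4] alternate fixed exploration with growing blocks of exploitation, and prove a matching lower bound using a Gaussian prior. Refinements appear in [5, 6]. The algorithms APSEE and APSEE-G of [1] run this schedule on the identified support.

**Feel-Good Thompson Sampling.** Zhang [7] added an optimism bonus to the posterior and bounded the expected regret through a decoupling coefficient and a log-partition function. Dann et al. [8] developed a sequential form of decoupling. Li, Zhao and Gu [9] recently obtained high-probability bounds for bounded model classes. The algorithm AG-FGTS of [1] samples from such a posterior on the identified support.

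**Motivation.** The proof of the main theorem in [1] imports Zhang's decoupling lemma and aggregation theorem, and then estimates a random normalizing constant on a small ball. The analysis in [9] also localizes to a small ball. This leads to the following question:

*Can the Feel-Good posterior be controlled directly, without localizing it?*

**Table 1.** Analyses of the sampling phase.

| Reference | Bound on the normalizing constant | Remaining ingredients | Confidence cost |
|---|---|---|---|
| [1], using [7] | Small ball, prior mass, martingale variance | Decoupling lemma, aggregation theorem | $1/\delta$ |
| [9], current-step version | Small ball, prior mass, Jensen, transfer of residual noise to the numerator | Exponential moment, sequential decoupling via the elliptical potential | $\log(1/\delta)$ |
| This paper | Reflection | Exponential moment, elliptical potential | $\log(1/\delta)$ |

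**Contributions.**

- We prove the main theorem (Theorem 2 below) from one exponential-moment inequality. Its proof consists of a reflection, a completed square and a Gaussian integral.
- We treat the warm-up of all three algorithms in one lemma, and APSEE and APSEE-G in one theorem with no $\log T$ factor (Theorem 1).
- We prove the lower bound in a few lines, with constant $3/(4\pi)$ in place of $1/(16\sqrt e)$ (Theorem 3).

No result of [1], or of any other bandit paper, is used without proof.

**Comparison with related work.** The closest argument is the current-step analysis of Li, Zhao and Gu [9]. It also bounds an exponential moment at the sampled model and then applies Markov's inequality and the elliptical potential. That outline is theirs. Their bound on the normalizing constant retains a noise term, which must be handled jointly with the numerator. Reflection removes this step, together with the localization radius and the prior-mass estimate. Pairing $v$ with $-v$ is a classical device for shifted Gaussian integrals, and only its use on the Feel-Good posterior is claimed here.

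The results of [7, 9] allow nonlinear models, whereas we use linearity. As stated, however, they do not cover the posterior of [1], which has a Gaussian prior and an untruncated bonus: [7] truncates the bonus, and [9] assumes bounded models and a smaller learning rate.

The other tools are known. Gaussian mixtures and the elliptical potential are used as in [2, 3]. The balance between optimism and squared confidence widths appears in reward-biased estimation [10]. The quadratic exploitation bound is from [4], and the greedy recursion is from [11].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $[n]=\{1,\dots,n\}$. Vectors supported on $S\subseteq[d]$ are identified with vectors in $\mathbb R^S$. The notation $\tilde O$ hides logarithmic factors. As in [1], the noise level, action radius, exploration eigenvalues, prior precision and parameter bound count as constants in asymptotic statements.

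## 2 Problem Formulation

In round $t$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$ with at most $H$ nonzero entries, and observes $Y_t=\theta_*^\top x_t+\xi_t$. We use the assumptions of [1].

**Assumption 1.** The set $\mathcal X$ is compact. Let $L=\max_{x\in\mathcal X}\|x\|$.

**Assumption 2.** For all $a\in\mathbb R$, $\mathbb E[e^{a\xi_t}\mid x_{1:t},\xi_{1:t-1}]\le e^{a^2\sigma^2/2}$.

Let $\mathcal X(S)$ be the set of actions supported in $S$, and let $h(S;\theta)=\max_{x\in\mathcal X(S)}\theta^\top x$. As a maximum of linear functions, $h(S;\cdot)$ is convex and $L$-Lipschitz. The selection rules of [1] presuppose that $h(\emptyset;\cdot)$ is defined and that a runner-up coordinate exists. Accordingly, $0\in\mathcal X$ and $H<d$ in the upper bounds.

**Assumption 3.** There are $H$-sparse actions $b_1,\dots,b_d\in\mathcal X$ whose Gram matrix $B=\sum_k b_kb_k^\top$ has smallest eigenvalue $\lambda_0>0$. For each $S$ of size $H$, there are $H$ actions in $\mathcal X(S)$ whose Gram matrix on $\mathbb R^S$ is at least $\lambda_HI$, where $\lambda_H>0$.

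Let $S^\star$ maximize $h(S;\theta_*)$ over $|S|\le H$. The regret against a support $S$ and the $\alpha$-regret are
$$R_T(S)=T\,h(S;\theta_*)-\sum_{t\le T}\theta_*^\top x_t,\qquad \alpha\text{-}R_T=\alpha T\,h(S^\star;\theta_*)-\sum_{t\le T}\theta_*^\top x_t .$$
A single round contributes at most $r:=2L\|\theta_*\|$ to either.

**Roadmap.** Section 3 treats support recovery and the phased algorithms, Section 4 the main theorem, and Section 5 the lower bound. The upper bounds use Assumption 2 only through the following consequence. For a fixed vector $v$ and a fixed finite set $\mathcal T$ of rounds, successive conditioning gives
$$\mathbb E\exp\Big(\sum_{t\in\mathcal T}\big[\xi_t\,v^\top x_t-\tfrac{\sigma^2}{2}(v^\top x_t)^2\big]\Big)\le1. \tag{1}$$
The same holds for rounds after a stopping time, conditionally on the history at that time.

## 3 Euclidean Ball and Smooth Convex Action Sets

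### 3.1 Adaptive Support Recovery

All three algorithms of [1] start with the same warm-up. In cycle $c=1,2,\dots$ they play $b_1,\dots,b_d$ and compute the ordinary least squares (OLS) estimate $\hat\theta_c$ from all data so far. For a confidence parameter $\delta\in(0,1)$, they set
$$\varepsilon_c^2=\frac{h_1\ln(2dc^2/\delta)}{c},\qquad h_1=\frac{2\sigma^2\operatorname{tr}B}{\lambda_0^2}.$$
They then apply one of two selection rules to $\theta=\hat\theta_c$.

- **Sorting** (APSEE; put $\kappa=1$). Select the $H$ indices with largest $|\theta_i|$. The *margins* are $|\theta_i|-|\theta_j|$, for $i$ selected and $j$ not selected.
- **Greedy** (APSEE-G and AG-FGTS; put $\kappa=L$). Starting from $G_0=\emptyset$, obtain $G_k$ by adding a new index $j$ that maximizes $h(G_{k-1}\cup\{j\};\theta)$, and select $G_H$. The *margins* are $h(G_k;\theta)-h(G_{k-1}\cup\{j\};\theta)$, for $k\in[H]$ and $j\notin G_k$.

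Let $\Delta(\theta)$ be the smallest margin. The selected support is locked in the first cycle $c_0$ with $\Delta(\hat\theta_{c_0})>2\kappa\varepsilon_{c_0}$.

As in [1], we assume throughout Sections 3 and 4 that $\Delta:=\Delta(\theta_*)>0$. Let $S^\circ$ be the support selected at $\theta_*$, and let $\vartheta\in\mathbb R^H$ be the restriction of $\theta_*$ to $S^\circ$. Define
$$C_0=\min\{c\ge1:4\kappa\varepsilon_c<\Delta\}=\tilde O\big(1+\kappa^2h_1/\Delta^2\big).$$

**Lemma 1 (Exponential Moment of the OLS Error).** *Fix a finite set $\mathcal T$ of rounds, a set $S$ of $k$ coordinates, and a matrix $Q\succeq\mu I_k$ with $\mu>0$. Let $\mathcal A$ be the event that the actions in $\mathcal T$ are supported in $S$ and have Gram matrix $Q$. On $\mathcal A$, let $z\in\mathbb R^S$ be the error of the OLS estimate from these rounds. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\exp\big(\mu\|z\|^2/(4\sigma^2)\big)\big]\le2^{k/2}.$$

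**Lemma 2 (Support Recovery).** *Under Assumptions 1–3, the event $\mathcal E=\{c_0\le C_0\text{ and the locked support is }S^\circ\}$ has probability at least $1-5\delta/6$.*

Both proofs are in Appendix A.

To pass from $R_T(S^\circ)$ to $\alpha$-regret, recall that the submodularity ratio of a monotone set function $f$ is the largest $\gamma\in[0,1]$ such that
$$\sum_{i\in U\setminus S}\big(f(S\cup\{i\})-f(S)\big)\ge\gamma\big(f(U)-f(S)\big)\quad\text{for all }S\subseteq U\subseteq[d].$$

**Proposition 1 (Greedy Approximation).** *Let $\mathcal C\subseteq\mathcal X$ be compact and contain a maximizer of $\theta_*^\top x$ over $\mathcal X(S)$ for every $|S|\le H$. Let $\gamma$ be the submodularity ratio of $f(S)=\max_{x\in\mathcal C\cap\mathbb R^S}\theta_*^\top x$, and let $\alpha=1-e^{-\gamma}$. For the greedy rule, $\alpha\text{-}R_T\le R_T(S^\circ)$. If $\mathcal C$ is convex, has $0$ in its interior and has a $C^1$ boundary, then $\alpha>0$.*

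Taking $\mathcal C=\mathcal X$ gives the ratio $\alpha$ of [1, Theorem 2]. Taking the smooth inner set of [1, Assumption 5] gives the ratio $\alpha_{\rm CH}$ of the main theorem.

### 3.2 Regret Analysis for APSEE and APSEE-G

On locking, both algorithms play the best action for $\hat\theta_{c_0}$ on the locked support for $c_0$ rounds. In cycle $c_0+m$, $m\ge1$, they play the $H$ restricted exploration actions and form the OLS estimate $\bar\theta_m\in\mathbb R^H$ from the $m$ restricted batches. They then play the best action for $\bar\theta_m$ for $c_0+m$ rounds.

**Assumption 4.** On each support of size $H$, the best action $x(u)$ for a unit vector $u$ is unique, and $u\mapsto x(u)$ is $L_{\rm grad}$-Lipschitz. A zero estimate is replaced by a fixed unit vector.

On the Euclidean ball, $x(u)=Lu$, so Assumption 4 holds with $L_{\rm grad}=L$. There $h(S;\theta)=L(\sum_{i\in S}\theta_i^2)^{1/2}$, so sorting gives $S^\circ=S^\star$.

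**Theorem 1 (Regret for APSEE and APSEE-G).** *Suppose Assumptions 1–4 hold and $\zeta:=\|\vartheta\|>0$. With probability at least $1-\delta$,*
$$R_T(S^\circ)\le r(d+1)C_0+rH\sqrt{2T}+\frac{8\sigma^2L_{\rm grad}\big(H+\ln(6/\delta)\big)}{\lambda_H\zeta}\Big(2\sqrt{2T}+C_0\ln(eC_0)\Big).$$
*If $T\le dC_0$, then $R_T(S^\circ)\le rdC_0$ always.*

*Proof Sketch.* Exploitation regret is quadratic in the OLS error. By convexity, a weighted average of the normalized squared errors inherits the exponential moment of Lemma 1, so one use of Markov's inequality suffices. See Appendix A.4.

The leading term is $O\big(H\sqrt T\,(L\|\theta_*\|+L_{\rm grad}/\zeta)\big)$ for fixed $\delta$. With Proposition 1, this gives [1, Theorems 1 and 2], read as follows.

**Remark 1.** The warm-up term $\tilde O(HL_{\rm grad}C_0/\zeta)$ is displayed in [1, Theorem 2]. It also arises in the proof of [1, Theorem 1] and is absorbed there into $C_{\rm gap}$, although the displayed formula for $C_{\rm gap}$ omits it. Up to logarithms, the other terms dominate it when $T\ge C_0^2$ or when $\zeta$ is bounded below. Appendix A.5 shows that it cannot be omitted uniformly in $\theta_*$.

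## 4 Feel-Good Thompson Sampling for General Compact Sets

### 4.1 AG-FGTS Algorithm

The algorithm first runs the greedy warm-up. We describe its second phase on the event $\mathcal E$, working in $\mathbb R^{S^\circ}=\mathbb R^H$ and renumbering the rounds $n=1,2,\dots$. Let $J(\theta)=\max_{x\in\mathcal X(S^\circ)}\theta^\top x$ and $\beta_n=\lambda(n-1)$. In round $n$ the algorithm draws $\tilde\theta_n$ from the density
$$p_n(\theta)\propto\exp\Big(-\frac\rho2\|\theta\|^2-\eta\sum_{s<n}(\theta^\top x_s-Y_s)^2+\beta_nJ(\theta)\Big). \tag{2}$$
It plays a maximizer $x_n$ of $\tilde\theta_n^\top x$ over $\mathcal X(S^\circ)$, with ties broken measurably. As in [1], $\lambda,\rho>0$, $\eta=1/(4\sigma^2)$, and $\|\theta_*\|\le D$ for a known $D$.

### 4.2 Regret Analysis

The regret of round $n$ is $g_n=J(\vartheta)-\vartheta^\top x_n\in[0,r]$. Define
$$V_n=\rho I+2\eta\sum_{s<n}x_sx_s^\top,\qquad \Lambda=1+\frac{2\eta L^2T}{\rho},\qquad \Gamma=\frac H2\ln(2\Lambda)+\rho D^2 .$$
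Then $V_n\preceq\rho\Lambda I$ for $n\le T+1$.

**Lemma 3 (One-Round Bound).** *Condition on the warm-up history, on $\mathcal E$. For every $n\le T$,*
$$\mathbb E\exp\big(\beta_ng_n-\beta_n^2\|x_n\|_{V_n^{-1}}^2\big)\le e^{\Gamma}.$$

**Theorem 2 (Regret for AG-FGTS).** *Suppose Assumptions 1–3 hold and $\Delta>0$. For any $\lambda,\rho>0$, with probability at least $1-\delta$,*
$$R_T(S^\circ)\le r(dC_0+1)+\frac{\big(\Gamma+\ln(6T/\delta)\big)\ln(eT)}{\lambda}+\Big(\frac{\lambda T}{\eta}+2r\Big)H\ln\Lambda. \tag{3}$$
*In particular, with $C^G_{\rm gap}:=rdC_0$, the choice*
$$\lambda=\Theta\left(\sqrt{\frac{H\ln(HT)+\rho D^2}{T(1+H/\eta)}}\right) \tag{4}$$
*gives $R_T(S^\circ)\le C^G_{\rm gap}+\tilde O(H\sqrt T)$. Under the inner-set condition of Proposition 1, the same bound holds for $\alpha_{\rm CH}\text{-}R_T$ on the same event.*

*Proof Sketch.* Lemma 3 and Markov's inequality give $g_n\le\tilde O(H)/\beta_n+\beta_n\|x_n\|^2_{V_n^{-1}}$ in every round $n\ge2$. The first terms form a harmonic sum, and the second are controlled by the growth of $\ln\det V_n$. Appendix B proves both the lemma and the theorem.

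**Remark 2.** Formula (4) is the tuning derived in [1, Appendix D]. The factor $T$ in its denominator is missing from the statement of [1, Theorem 3]. The calculation in [1] gives a leading term of order $H\sqrt{T\ln(HT)}/\delta$. Bound (3) has one more factor of $\ln T$ and only logarithmic dependence on $1/\delta$.

## 5 Lower Bound

**Theorem 3.** *Let $\mathcal X$ be the unit Euclidean ball and let the noise be i.i.d. standard Gaussian. For all $1\le H\le d$, all $T\ge1$ and every randomized policy,*
$$\sup_{\theta_*\in\mathbb R^d}\mathbb E\,R_T(S^\star)\ge\frac{3}{4\pi}H\sqrt T .$$

*Proof Sketch.* Under a Gaussian prior of scale $\nu$, the best action earns order $\nu\sqrt H$ per round. The learner earns at most $\nu^2\sqrt{t-1}$ on average in round $t$. See Appendix C.

This implies [1, Theorem 4]. We claim no novelty for the method. The Gaussian prior is used in [4, 6], and a noiseless form of this comparison appears in [5].

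## 6 Conclusion

For linear rewards, the Feel-Good posterior is a Gaussian density multiplied by the exponential of a convex function. Reflection therefore bounds its normalizing constant whatever the noise, and the main theorem of [1] follows from a one-round estimate. The argument assumes exact sampling and a positive selection gap, as does [1]. Removing either assumption is left for future work.

---

**Organization of the Appendix.** Appendices A, B and C contain the proofs for Sections 3, 4 and 5. The main theorem uses only A.1–A.3 and B. We let each algorithm continue past round $T$. On $\mathcal E$, every round after the lock has nonnegative regret against $S^\circ$, so counting extra such rounds can only increase the total.

## Appendix A. Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

On $\mathcal A$ we have $z=Q^{-1}\sum_{t\in\mathcal T}\xi_tx_t$. Put $y=Q^{1/2}z/\sigma$. For $u\in\mathbb R^S$, inequality (1) with $v=Q^{-1/2}u/\sigma$ gives
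$$\mathbb E\big[\mathbf 1_{\mathcal A}e^{u^\top y}\big]\le e^{\|u\|^2/2}.$$
Averaging over $u\sim\mathcal N(0,I_k/2)$ gives $\mathbb E[\mathbf 1_{\mathcal A}e^{\|y\|^2/4}]\le2^{k/2}$. Finally, $\|y\|^2\ge\mu\|z\|^2/\sigma^2$. ∎

### A.2 Proof of Lemma 2

**Concentration.** Since $\operatorname{tr}B\ge d\lambda_0$, we have $c\lambda_0\varepsilon_c^2/(4\sigma^2)\ge\frac d2\ln(2dc^2/\delta)$. Apply Lemma 1 with $Q=cB$ and Markov's inequality. As $d\ge2$, the probability that the warm-up reaches cycle $c$ and $\|\hat\theta_c-\theta_*\|>\varepsilon_c$ is at most
$$\big(\delta/(dc^2)\big)^{d/2}\le\delta/(2c^2).$$
These bounds sum to $\pi^2\delta/12<5\delta/6$. Suppose that none of these events occurs.

**Stability.** Let $\|\theta-\theta'\|\le\varepsilon$ and $\Delta(\theta)>2\kappa\varepsilon$. Each margin of the run at $\theta$ is a difference of two $\kappa$-Lipschitz functions, so its value at $\theta'$ is at least $\Delta(\theta)-2\kappa\varepsilon>0$. Hence the rule makes the same choices at $\theta'$, and $\Delta(\theta')\ge\Delta(\theta)-2\kappa\varepsilon$.

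Taking $(\theta,\theta')=(\theta_*,\hat\theta_{C_0})$ shows that the test succeeds in cycle $C_0$ if it has not succeeded earlier. Taking $(\theta,\theta')=(\hat\theta_{c_0},\theta_*)$ shows that the locked support is $S^\circ$. ∎

### A.3 Proof of Proposition 1

The function $f$ is monotone and $f(\emptyset)=0$. It equals $h(\cdot;\theta_*)$ on sets of size at most $H$, the only sets the greedy rule evaluates. For $k<H$, the definition of $\gamma$ with $S=G_k$ and $U=G_k\cup S^\star$ gives
$$H\big(f(G_{k+1})-f(G_k)\big)\ge\gamma\big(f(S^\star)-f(G_k)\big).$$
Thus $f(S^\star)-f(S^\circ)\le(1-\gamma/H)^Hf(S^\star)\le e^{-\gamma}f(S^\star)$, which is the first claim.

For the second, there are finitely many pairs $S\subsetneq U$. It therefore suffices to show that $f(U)=f(S)$ whenever $f(S\cup\{i\})=f(S)$ for all $i\in U\setminus S$. Let $x_S$ attain $f(S)$. Let $N$ be the gauge of $\mathcal C$, which is convex and differentiable away from $0$, and put
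$$F(x)=f(S)N(x)-\theta_*^\top x.$$
By homogeneity, $F\ge0$ on each $\mathbb R^{S\cup\{i\}}$ with $i\in U\setminus S$. Since $N(x_S)\le1$, it follows that $F(x_S)=0$. Also, $F$ is differentiable at $x_S$, because either $x_S\ne0$ or $F$ is linear. Hence $\partial_jF(x_S)=0$ for all $j\in U$. Convexity gives $F\ge0$ on $\mathbb R^U$, and so $f(U)\le f(S)$. ∎

### A.4 Proof of Theorem 1

The claim for $T\le dC_0$ holds because each round costs at most $r$. For the main bound, condition on the warm-up history, on $\mathcal E$.

**Exploration.** The warm-up and the first exploitation block last at most $(d+1)C_0$ rounds. Cycle $c_0+m$ starts after at least $1+\dots+m$ rounds, so only $m\le M:=\lfloor\sqrt{2T}\rfloor$ matter. Restricted exploration therefore lasts at most $HM$ rounds. This gives the first two terms.

**Exploitation.** Write $\bar\theta_m=\|\bar\theta_m\|u$, where $u$ is the unit vector used by the algorithm. The triangle inequality gives $\|\vartheta-\zeta u\|\le2\|\vartheta-\bar\theta_m\|$. Since $x(u)$ is optimal for $\bar\theta_m$,
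$$\vartheta^\top\big(x(\vartheta/\zeta)-x(u)\big)\le(\vartheta-\bar\theta_m)^\top\big(x(\vartheta/\zeta)-x(u)\big)\le\frac{2L_{\rm grad}}{\zeta}\|\vartheta-\bar\theta_m\|^2 .$$
Put $W_m=m\lambda_H\|\bar\theta_m-\vartheta\|^2/(4\sigma^2)$ and $a_m=1+C_0/m$. The remaining regret is at most
$$\frac{8\sigma^2L_{\rm grad}}{\lambda_H\zeta}\sum_{m\le M}a_mW_m .$$
Lemma 1 gives $\mathbb Ee^{W_m}\le e^H$. By convexity, $\bar W=\sum a_mW_m/\sum a_m$ also satisfies $\mathbb Ee^{\bar W}\le e^H$. Hence $\bar W\le H+\ln(6/\delta)$ except with probability $\delta/6$. Splitting the sum at $m=C_0$ gives $\sum_{m\le M}a_m\le2M+C_0\ln(eC_0)$. Lemma 2 completes the proof. ∎

Using $\delta/(10j^2)$ in place of $\delta/6$ at $T=2^j$, $j\ge1$, gives a bound for all horizons simultaneously, at the cost of a factor $O(\ln\ln T)$.

### A.5 The Term in Remark 1 Is Necessary

Run APSEE on the unit disc with $d=2$, $H=1$, coordinate exploration actions, standard Gaussian noise and $\delta=0.01$. Let $\theta_*=(k^{-1},k^{-1}-k^{-2})$ for a large integer $k$, so that $\zeta=k^{-1}$ and $\Delta=k^{-2}$.

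On the concentration event of A.2, locking requires $2\varepsilon_{c_0}<\Delta+\sqrt2\,\varepsilon_{c_0}$. Since $\varepsilon_c^2\ge4/c$, this gives $k^4\le c_0\le C_0=\tilde O(k^4)$.

Given the warm-up, $\bar\theta_m\sim\mathcal N(1/k,1/m)$ is negative with probability above $0.15$ for each $m\le k^2$. So with probability above $0.05$, at least a tenth of these estimates are negative. Each such cycle costs at least $2k^3$, and all of them end by a deterministic time $T=\tilde O(k^6)$. Thus $R_T(S^\star)\ge k^5/5$ with probability above $0.99\cdot0.05>\delta$. Without the term in question, the bound would be $\tilde O(k^4)$. ∎

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Lemma 3

Write $V=V_n$, $\beta=\beta_n$ and $w=2\eta\sum_{s<n}\xi_sx_s-\rho\vartheta$. Substitute $Y_s=\vartheta^\top x_s+\xi_s$ into (2). Given the past, $v=\tilde\theta_n-\vartheta$ has density $q/\int q$, where
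$$q(v)=\exp\Big(-\tfrac12\|v\|_V^2+w^\top v+\beta\big[J(\vartheta+v)-J(\vartheta)\big]\Big).$$

**Reflection.** Convexity gives $J(\vartheta+v)+J(\vartheta-v)\ge2J(\vartheta)$, so $q(v)q(-v)\ge e^{-\|v\|_V^2}$. By the AM–GM inequality,
$$\int q=\int\frac{q(v)+q(-v)}2\,dv\ge\int e^{-\|v\|_V^2/2}\,dv\ge\Big(\frac{2\pi}{\rho\Lambda}\Big)^{H/2}. \tag{5}$$

**Completing the square.** Let $x$ be the action played when the sample is $\vartheta+v$, and let $g$ be its regret. Then $J(\vartheta+v)-J(\vartheta)=v^\top x-g$. Since $\beta v^\top x\le\frac14\|v\|_V^2+\beta^2\|x\|_{V^{-1}}^2$,
$$q(v)\,e^{\beta g-\beta^2\|x\|_{V^{-1}}^2}\le e^{-\frac14\|v\|_V^2+w^\top v}=e^{-\frac\rho4\|v\|^2-\rho\vartheta^\top v}\exp\Big(\sum_{s<n}\big[2\eta\xi_s\,v^\top x_s-\tfrac\eta2(v^\top x_s)^2\big]\Big). \tag{6}$$

**Integration.** For fixed $v$, the last factor in (6) has expectation at most $1$. This is (1) applied to $2\eta v$, because $2\eta^2\sigma^2=\eta/2$. The lower bound (5) is deterministic, so Tonelli's theorem gives
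$$\mathbb E\,e^{\beta g_n-\beta^2\|x_n\|_{V^{-1}}^2}\le\Big(\frac{\rho\Lambda}{2\pi}\Big)^{H/2}\int e^{-\frac\rho4\|v\|^2-\rho\vartheta^\top v}\,dv=(2\Lambda)^{H/2}e^{\rho\|\vartheta\|^2}\le e^\Gamma. \qquad∎$$

### B.2 Proof of Theorem 2

Condition on the warm-up history, on $\mathcal E$. The warm-up and the first sampling round cost at most $r(dC_0+1)$.

Put $A=\Gamma+\ln(6T/\delta)$ and $y_n=2\eta\|x_n\|^2_{V_n^{-1}}$. By Lemma 3, Markov's inequality and a union bound, except with probability $\delta/6$,
$$g_n\le\frac A{\beta_n}+\frac{\beta_ny_n}{2\eta}\qquad\text{for all }2\le n\le T.$$
Using $g_n\le r$ when $y_n>1$, and $\min(1,y)\le2\ln(1+y)$, we obtain
$$g_n\le\frac{A}{\lambda(n-1)}+\Big(\frac{\lambda T}{\eta}+2r\Big)\ln(1+y_n).$$
The rank-one identity $\det V_{n+1}=(1+y_n)\det V_n$ gives
$$\sum_{n\le T}\ln(1+y_n)=\ln\frac{\det V_{T+1}}{\det V_1}\le H\ln\Lambda .$$
Summing over $n$ proves (3). By Lemma 2, the total failure probability is at most $\delta$.

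With the tuning (4), the last two terms of (3) are
$$\tilde O\Big(\sqrt{T(1+H/\eta)(H+\rho D^2)}+rH\Big)=\tilde O(H\sqrt T).$$
Proposition 1 gives the bound on $\alpha_{\rm CH}\text{-}R_T$. ∎

## Appendix C. Omitted Proofs in Section 5

### C.1 Proof of Theorem 3

Let $\theta_*=(\theta,0)$ with $\theta\sim\mathcal N(0,\nu^2I_H)$. The best sparse action earns $\|\theta\|\ge\|\theta\|_1/\sqrt H$, so its mean reward is at least $\nu\sqrt{2H/\pi}$.

Let $u_t$ consist of the first $H$ coordinates of $x_t$, so that $\|u_t\|\le1$. Condition on the policy's random seed and the first $t-1$ rounds, which determine $u_t$. By Bayes' rule, $\theta$ is Gaussian with some mean $m_t$ and covariance
$$\Sigma_t=\Big(\nu^{-2}I+\sum_{s<t}u_su_s^\top\Big)^{-1}\succeq\nu^2I-\nu^4\sum_{s<t}u_su_s^\top .$$
Therefore $\mathbb E\|m_t\|^2=H\nu^2-\mathbb E\operatorname{tr}\Sigma_t\le\nu^4(t-1)$. The learner's mean reward in round $t$ is then $\mathbb E[m_t^\top u_t]\le\nu^2\sqrt{t-1}$.

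Summing over $t$, the regret averaged over the prior is at least
$$\nu T\sqrt{2H/\pi}-\tfrac23\nu^2T^{3/2}.$$
At $\nu=\frac34\sqrt{2H/(\pi T)}$ this equals $\frac3{4\pi}H\sqrt T$. The supremum over $\theta_*$ is at least this average. ∎
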